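\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bP}{{\bm P}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bM}{{\bm M}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bD}{{\bm\Delta}}

\begin{document}

\title{Sharp limits of gradient descent for one-hidden-layer sigmoid networks on Gaussian mixtures with distant means}
\author{Claude}
\date{Autonomous unpublished manuscript}
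\maketitle

\begin{abstract}
This paper determines how the means of a Gaussian mixture limit gradient descent on one-hidden-layer sigmoid networks. The teacher has $K$ orthonormal neurons, the output weights are fixed and uniform, and the mixture has identity covariances and means of norm at most $R$. We study gradient descent with a small constant step on the population cross-entropy. For fixed $K\ge2$, the initial accuracy that guarantees convergence to the teacher is $\Theta(1/R)$. For large $K$ and $R$, five clusters of small total weight can make gradient descent erase every neuron of a student that starts within $O(1/R)$ of the teacher per neuron. For $K=3$ and wide, randomly initialized students in high dimension, a fraction $\Theta(1/R)$ of correctly labeled data, added to standard Gaussian data, is necessary and sufficient to hold the risk near that of the constant prediction $1/2$ forever. This fraction can be $O(\sqrt{\log d/d})$ in dimension $d$. The last two failures also occur on the empirical risk with polynomially many samples.
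\end{abstract}

\begin{IEEEkeywords}
Gaussian mixture model, gradient descent, initialization, lower bounds, neural networks
\end{IEEEkeywords}

\section{Introduction}
Recovery guarantees for neural networks of fixed width usually have two parts. An initialization method finds weights near those of a teacher network, and gradient descent refines them. For standard Gaussian inputs this program was carried out in \cite{ZSJBD17,FCL20}, and a constant initial accuracy suffices when the teacher is fixed. Li, Zhang and Wang \cite{LZW22} extended it to mixtures of identity-covariance Gaussians, and \cite{LZZ24} allows general covariances. Their bounds deteriorate as the means grow, but they are only upper bounds. They leave open how accurate the initialization must be, and how much data from outside the standard Gaussian it takes to change the outcome of training.

One line of negative results concerns the landscape. Spurious local minima exist for a single neuron with unrealizable labels \cite{AHW95}, at networks with duplicated neurons \cite{FA00}, and in wide smooth networks with suitably chosen labels \cite{DLS19}. They also exist for ReLU teachers with Gaussian inputs \cite{SS18}, even under arbitrary overparameterization \cite{ZBGL26}. These results do not show that training reaches the bad points. A second line concerns the trajectory. Holzm\"uller and Steinwart \cite{HS22} prove that gradient descent on ReLU networks is inconsistent for certain one-dimensional distributions. In the other direction, mean-field analyses give global convergence with added noise, or under homogeneity and support conditions \cite{MMN18,CB18}. To our knowledge, no earlier work gives matching bounds on the effect of the means on either question above.

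\textbf{Contributions:} We work in the model of \cite{LZW22}, with an orthonormal teacher, fixed uniform output weights and means of norm at most $R$. The results concern gradient descent with a small constant step on the population risk.

1. \textbf{The required initial accuracy is $\Theta(1/R)$ for fixed $K\ge2$:} Distance $c/R$ from the teacher suffices for every mixture, however saturated the neurons are. Distance $C/R$ does not suffice, even with two components. With $L+1$ components and large $R$ there can be $2^L-1$ spurious local minima.

2. \textbf{Gradient descent can erase an almost exact initialization:} For large $K$ and $R$, five clusters of small total weight drive all neurons nearly to zero, although each starts within $O(1/R)$ of its teacher neuron.

3. \textbf{A sharp threshold for correctly labeled contamination:} Let $K=3$, and let all but a fraction $\lambda$ of the inputs be standard Gaussian. Consider a wide, randomly initialized student in high dimension. If $\lambda R\le c$, it improves on the risk of the constant prediction $1/2$ by a constant. If $\lambda R\ge C$, five clusters can prevent it from ever improving by more than $2\lambda$.

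The main step is a construction in which correctly labeled clusters confine every neuron in three directions and act as weight decay in all others. It uses the decomposition of the gradient by Stein's lemma, which Mousavi-Hosseini et al.\ \cite{MPGME23} applied to explicit weight decay. Assigning separate roles to a few weighted points is in the spirit of Long and Servedio \cite{LS10}, whose examples use label noise. The inequality $|\phi''|\le\phi'$ is used as in Bach's analysis of logistic regression \cite{B10}, and multiplying local minima along orthogonal directions goes back to \cite{AHW95}.

\textbf{Notations}: Bold letters denote vectors and matrices, and $[K]=\{1,\dots,K\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th columns of $\bW$ and $\bW_t$ are $\bw_j$ and $\bw_{t,j}$. Constants in $O_K(\cdot)$ and $\Theta_K(\cdot)$ depend only on $K$. Logarithms are natural.

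\section{Problem Formulation}
Inputs are drawn from
\begin{equation}\label{eq:gmm}
\bx\sim\sum_{l=0}^L\lambda_l\,\mathcal N(\bmu_l,\bI_d),\qquad \|\bmu_l\|\le R,\qquad R\ge1 .
\end{equation}
We call \eqref{eq:gmm} a \emph{$(\lambda,R)$-mixture} if $\bmu_0=\bm 0$ and $\lambda_0=1-\lambda$, where $\lambda\in(0,\frac12]$. Such a mixture is within total variation distance $\lambda$ of the standard Gaussian.

Let $\phi(z)=1/(1+e^{-z})$. A network with weights $\bW\in\R^{d\times m}$ computes
\[
H(\bW;\bx)=\frac1m\sum_{j=1}^m\phi(\bw_j^\top\bx).
\]
The teacher $\bW^*\in\R^{d\times K}$ is any matrix with orthonormal columns. We abbreviate $H=H(\bW;\bx)$ and $H^*=H(\bW^*;\bx)$. On every component, the label $y\in\{0,1\}$ satisfies $\mathbb P(y=1\mid\bx)=H^*$. The case $m=K$ is that of \cite{LZW22}, and the student can represent the teacher whenever $K$ divides $m$.

The loss is $\ell=-y\log H-(1-y)\log(1-H)$. Its expectation is the population risk $f(\bW)$, and its average over $n$ independent samples is $f_n(\bW)$. The excess risk is $\cE(\bW)=f(\bW)-f(\bW^*)\ge0$. A local minimum of $f$ is \emph{spurious} if $\cE>0$ there. The constant prediction $1/2$ has risk $\log2$.

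\section{Algorithm}
We analyze the second stage of Algorithm 1 of \cite{LZW22} on the population risk:
\begin{equation}\label{eq:gd}
\bW_{t+1}=\bW_t-\eta_0\nabla f(\bW_t),\qquad \eta_0>0 .
\end{equation}
The point $\bW_0$ is either close to the teacher or random. Every step size $\eta_0\le1/(4R^2)$ makes $f(\bW_t)$ nonincreasing, by (P5) in Appendix \ref{app:pre}. All our negative results cover this range. Corollary \ref{cor:n} treats the iteration with $f_n$ in place of $f$.

\section{Theoretical results}
Theorems \ref{thm:basin} and \ref{thm:minima} determine the initial accuracy that gradient descent needs. Theorem \ref{thm:erase} shows how much can be lost without that accuracy, and Theorem \ref{thm:threshold} gives the contamination threshold. The proofs are in the appendices.

\begin{thm}\label{thm:basin}
Let $m=K$. There is $c>0$, depending only on $K$, such that the following holds for every mixture \eqref{eq:gmm}. If $\|\bW_0-\bW^*\|_F\le c/R$ and $\eta_0\le c/R^2$, then $\bW_t$ converges linearly to $\bW^*$, at a rate that depends on the mixture, and
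\[
\cE(\bW_t)\le\frac{\|\bW_0-\bW^*\|_F^2}{c\,\eta_0\,t}\qquad(t\ge1).
\]
\end{thm}

\begin{thm}\label{thm:minima}
Let $m=K\ge2$. There is $C$, depending only on $K$, such that for $L\ge1$, $d\ge K+L$ and $R\ge CL\log(2L)$, some $(\frac12,R)$-mixture with $L+1$ components gives $f$ at least $2^L-1$ spurious local minima, distinct up to permutation of the neurons. For $L=1$ there is $\bW_0$ with $\|\bW_0-\bW^*\|_F\le C/R$ such that $\inf_t\cE(\bW_t)>0$ for every $\eta_0\le1/(4R^2)$.
\end{thm}

\textbf{Remark 1:} When a teacher neuron is saturated on all components, the curvature of $f$ at $\bW^*$ can be exponentially small in $R$. Theorem \ref{thm:basin} does not use strong convexity, and its radius is unaffected. By Theorem \ref{thm:minima}, no analysis can improve the order $1/R$.

The minima in Theorem \ref{thm:minima} lie near the teacher. In the next theorem the iterates leave it entirely.

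\begin{thm}\label{thm:erase}
There is an absolute constant $C$ with the following property. Let $\lambda,\varepsilon\in(0,\frac12]$, let $m=K\ge C/(\varepsilon^2\lambda^4)$ be a multiple of $3$, and let $d\ge K+3$ and $R\ge C\sqrt K$. Then there are a $(\lambda,R)$-mixture with $L=5$ and a matrix $\overline\bW$ with $\max_j\|\overline\bw_j-\bw_j^*\|\le C/R$ such that
\[
\limsup_{t\to\infty}\ \max_j\|\bw_{t,j}\|\le\varepsilon
\]
whenever $\max_j\|\bw_{0,j}-\overline\bw_j\|\le1/R$ and $\eta_0\le K/(C\lambda R^2)$.
\end{thm}

\textbf{Remark 2:} With $K$ fixed and $R\to\infty$, the initial error tends to zero, while the final error of every neuron is at least $1-\varepsilon$. This does not contradict \cite{LZW22}, where the sample size, and hence the initial accuracy, may depend on the means. It shows that such a dependence of the accuracy is necessary.

\begin{thm}\label{thm:threshold}
Let $K=3$ and $\sigma\ge1$, and let $\bW_0$ have independent $\mathcal N(0,\sigma_0^2/d)$ entries with $\sigma_0\le\sigma$. There are $c,C>0$, depending only on $\sigma$, such that the following hold.
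\begin{enumerate}
\item[(a)] Suppose $\lambda R\le c$, $\min(m,d)\ge C$ and $\eta_0\le1/(4R^2)$. For every $(\lambda,R)$-mixture, with probability at least $1-2me^{-d/2}$,
\[
f(\bW_t)\le\log2-c\qquad\text{for all }t\ge m/\eta_0 .
\]
\item[(b)] Suppose $\lambda R\ge C$, $\min(m,d)\ge C/\lambda^2$ and $\eta_0\le m/(C\lambda R^2)$. There is a $(\lambda,R)$-mixture with $L=5$, independent of $m$ and $\eta_0$, such that with probability at least $1-8me^{-d/(2\sigma^2R^2)}$,
\begin{equation}\label{eq:fail}
f(\bW_t)\ge\log2-2\lambda\quad\text{for all }t,\qquad \limsup_{t\to\infty}\ \max_j\|\bw_{t,j}\|\le C/R .
\end{equation}
\end{enumerate}
\end{thm}

\textbf{Remark 3:} For large $d$, take $R=\sqrt{d/(42\sigma^2\log d)}$ and $\lambda=C/R$. Then a fraction $O(\sqrt{\log d/d})$ of the data gives \eqref{eq:fail} with probability at least $1-d^{-10}$, for each width $d\le m\le d^{10}$. The means are shorter than a typical input. The teacher's own risk is below $\log2$ by an absolute constant. Note that \eqref{eq:fail} concerns the cross-entropy and the weights. It does not bound the error of the classifier obtained by thresholding $H$.

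\textbf{Remark 4:} These failures are not statistical. Given a $(\lambda,R)$-mixture, rejection sampling keeps a fraction $1-\lambda$ of the data and returns exactly standard Gaussian inputs, whatever $R$ is. Nor are the failures due to a nonzero overall mean. The map $(\bx,y)\mapsto(-\bx,1-y)$ preserves the label model and the loss, so splitting each cluster equally between $\pm\bmu_l$ leaves $f$ unchanged.

\begin{corollary}\label{cor:n}
For a suitable choice of $C$, Theorems \ref{thm:erase} and \ref{thm:threshold}(b) also hold for gradient descent on $f_n$ when $n\ge Cm^3R^4\lambda^{-4}d\log(mdR)$, with an additional failure probability of at most $e^{-d}$.
\end{corollary}

\section{Construction}
Theorems \ref{thm:erase} and \ref{thm:threshold}(b) come from one mixture.

\begin{definition}\label{def:mix}
Split $[K]$ into three groups $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of equal size. Let $\alpha>0$, and let $\bu_1,\bu_2,\bu_3$ be orthonormal vectors such that $\bu_i^\top\bw_k^*$ equals $\alpha$ for $k\in\mathcal J_i$ and $0$ otherwise. Given $Q,B,\gamma>0$, put $r=R/2$, $\bmu_0=\bm0$, $\lambda_0=1-\lambda$, and
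\begin{align*}
\bmu_i&=r\big(\bu_i+\gamma(\bu_1+\bu_2+\bu_3)\big), &\lambda_i&=p\,e^B/(4B)\qquad(i=1,2,3),\\
\bmu_4&=\tfrac r{4B}(-\bu_1+\bu_2+\bu_3), &\lambda_4&=pQ,\\
\bmu_5&=\tfrac r{4B}(-\bu_1+Q^2\bu_2+Q^2\bu_3), &\lambda_5&=p,
\end{align*}
where $p$ is chosen so that $\lambda_1+\dots+\lambda_5=\lambda$. Let $\bP$ be the projector onto $\{\bu_1,\bu_2,\bu_3\}^\perp$, and let $\tau=\|\bP\bW^*\|/\sqrt K$.
\end{definition}

The teacher is close to $1$ on clusters 1--3 and close to $2/3$ on clusters 4 and 5. Clusters 1--3 push each coordinate $r\bu_i^\top\bw_j$ up, with a force that decays exponentially. Clusters 4 and 5 together push it down, and the forces balance near $B$. In that position the student predicts less than $2/3$ on cluster 4. The component $\bP\bw_j$ only adds noise to a neuron's input there, which lowers its average output. Gradient descent therefore shrinks $\bP\bw_j$.

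\begin{prop}\label{prop:trap}
For every $\sigma\ge1$ there are $Q,B,\gamma,C$, depending only on $\sigma$, for which Definition \ref{def:mix} gives a $(\lambda,R)$-mixture with the following property. Suppose that $\xi\ge0$ and
\begin{gather*}
\alpha R\ge C,\qquad \lambda R\ge C,\qquad \tau+\xi\le\lambda^2/C,\qquad \eta_0\le m/(C\lambda R^2),\\
\max_j\|\bw_{0,j}\|\le\sigma,\qquad \max_{i,j}|\bu_i^\top\bw_{0,j}|\le1/R,\qquad \|\bW_0\|\le\lambda\sqrt m/C .
\end{gather*}
Run \eqref{eq:gd}, allowing an arbitrary error of norm at most $\xi$ in each column of $m\nabla f(\bW_t)$. Then $\max_j\|\bw_{t,j}\|\le4\sigma$ and $f(\bW_t)\ge\log2-2\lambda$ for all $t$, and
\[
\limsup_{t\to\infty}\ \max_j\|\bw_{t,j}\|\le C\Big(\frac1R+\frac{\tau+\xi}{\lambda^2}\Big).
\]
\end{prop}

\section{Conclusion}
For orthonormal teachers, the norm $R$ of the means sets two limits on gradient descent in the model of \cite{LZW22}. The required initial accuracy is of order $1/R$ for fixed $K\ge2$. In the setting of Theorem \ref{thm:threshold}, so is the fraction of correctly labeled data that can stop all substantial progress. The constants in Proposition \ref{prop:trap} are very large, and we report no simulations. The proofs do not cover trainable output weights, biases or adaptive step sizes.

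\appendices
\section{Preliminaries}\label{app:pre}
We write $\E_l$ for the expectation on component $l$, where $\bx=\bmu_l+\bg$ with $\bg\sim\mathcal N(\bm0,\bI_d)$. The symbols $\phi_j,\phi_j',\phi_j''$ denote values at $\bw_j^\top\bx$, and $\bw_j^\top\bmu_l$ is called a \emph{margin}. With $\eta=\eta_0/m$, the update \eqref{eq:gd} is $\bw_j^+=\bw_j-\eta\bG_j$, where
\begin{equation}\label{eq:grad}
\bG_j=\E[\psi\,\phi_j'\,\bx],\qquad \psi=\frac{H-H^*}{H(1-H)}=\frac{1-H^*}{1-H}-\frac{H^*}H .
\end{equation}
We use Stein's identity $\E[\bg F(\bg)]=\E\nabla F(\bg)$ and the Gaussian Poincar\'e inequality $\operatorname{Var}F(\bg)\le\E\|\nabla F(\bg)\|^2$. Both hold for smooth $F$ when $F$ and $\nabla F$ grow at most exponentially. We also use the following facts.

\begin{itemize}
\item[(P1)] We have $|\phi''|,|\phi'''|\le\phi'\le\frac14$ and $\frac14e^{-|z|}\le\phi'(z)\le e^{-|z|}$. The logarithms of $\phi$, $1-\phi$ and $\phi'$ are $1$-Lipschitz. By concavity of $z(1-z)$, $\frac1m\sum_j\phi_j'\le H(1-H)$.

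\item[(P2)] The excess risk on component $l$ is an expected Kullback--Leibler divergence. It therefore lies between $2\E_l(H-H^*)^2$ and $\E_l[(H-H^*)^2/(H(1-H))]$.

\item[(P3)] For $k\ge1$, Jensen's inequality gives $H^{-k}\le\frac1m\sum_j\phi_j^{-k}$. So if all $\|\bw_j\|\le s$ and all margins on component $l$ are at least $-Z$, then $\E_lH^{-k}$ is bounded in terms of $s,Z,k$ alone. The same holds for $\E_l(1-H)^{-k}$ if all margins are at most $Z$.

\item[(P4)] The $\bx$-gradients of $H$ and of $\frac1m\sum_j\phi_j'$ have norm at most $\|\bW\|/(4\sqrt m)$. By the Poincar\'e inequality, this bounds their standard deviations on each component. On $\mathcal N(\bm0,\bI_d)$, both $H$ and $H^*$ have mean $\frac12$.

\item[(P5)] The gradient of $f$ is $4R^2$-Lipschitz. Indeed, let $\dot H,\ddot H$ be derivatives in a direction $\bD\in\R^{d\times m}$. The numbers $\phi_j'/(mH)$ sum to at most $1$, so $(\dot H/H)^2$ and $|\ddot H/H|$ are at most $\sum_j(\bD_j^\top\bx)^2$. The same holds with denominator $1-H$. Hence $\E|\ddot\ell|\le2(1+R^2)\|\bD\|_F^2$. It follows that a step with $\eta_0\le1/(4R^2)$ lowers $f$ by at least $\frac{\eta_0}2\|\nabla f\|_F^2$, and that $\|\nabla f\|_F^2\le8R^2\cE$.
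\end{itemize}

\section{Proofs of Theorems \ref{thm:basin} and \ref{thm:minima}}
In this appendix $m=K$ and $\bD=\bW-\bW^*$.

\begin{lemma}\label{lem:one}
Let $f^\bmu$ be the risk under $\mathcal N(\bmu,\bI_d)$, for any $\bmu$. Put
\[
b_j=\bmu^\top\bw_j^*,\quad s_j^2=\|\bD_j\|^2+(\bD_j^\top\bmu)^2,\quad S^2=\sum_j\phi'(b_j)^2s_j^2,\quad \omega=\frac1{H(\bW^*;\bmu)(1-H(\bW^*;\bmu))}.
\]
There is $\delta_K\in(0,1]$, depending only on $K$, such that if $s:=\max_js_j\le\delta_K$, then $\langle\nabla f^\bmu(\bW),\bD\rangle$ and $f^\bmu(\bW)-f^\bmu(\bW^*)$ both lie between two positive multiples of $\omega S^2$. The multiples depend only on $K$.
\end{lemma}

\begin{proof}
Only the projection of $\bx-\bmu$ onto the span of the columns of $\bW^*$ and $\bW$ matters. We may therefore take $\bg\in\R^{2K}$, in coordinates where $\bg^\top\bw_j^*=g_j$. Let
\[
\Lambda(\bg)=\sum_j\phi'(b_j+g_j)\,\bD_j^\top\bx=\sum_j\chi_{b_j}(g_j)\,\pi_j(\bg),\qquad \chi_b(z)=\frac{\phi'(b+z)}{\phi'(b)} .
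\]
Here $\pi_j=\phi'(b_j)\bD_j^\top\bx$ is affine in $\bg$, and the squares of the coefficients of all the $\pi_j$ sum to $S^2$. We first show that
\begin{equation}\label{eq:indep}
\E\big[e^{-4\|\bg\|}\Lambda^2\big]\ge c_KS^2\qquad\text{for some }c_K>0 .
\end{equation}
The family $\chi_b$ extends continuously to $b=\pm\infty$ by $\chi_{\pm\infty}(z)=e^{\mp z}$, and $0<\chi_b(z)\le e^{|z|}$. So the left side of \eqref{eq:indep} is continuous on the compact set where $\bm b\in[-\infty,\infty]^K$ and $S=1$. Suppose it vanishes at some point of this set, so that $\Lambda\equiv0$. Fix $j$ and all coordinates except $g_j$. Every other term is affine in $g_j$, hence so is $\chi_{b_j}(g_j)\pi_j(\bg)$. This function tends to zero at one end of the line, so it is zero. Thus every $\pi_j$ vanishes, contradicting $S=1$. This proves \eqref{eq:indep}.

For $s\le1$ we have $|\bD_j^\top\bx|\le s_j(1+\|\bg\|)$. Every number between $\bx^\top\bw_j^*$ and $\bx^\top\bw_j$ is then within $1+2\|\bg\|$ of $b_j$. By (P1), $1/(H(1-H))$ is within a factor $e^{2+4\|\bg\|}$ of $\omega$, and $|\Lambda|\le\sqrt KSe^{2\|\bg\|}$. By (P1) and Taylor's theorem, both $K(H-H^*)$ and $\sum_j\phi_j'\bD_j^\top\bx$ differ from $\Lambda$ by at most
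\[
e^{1+2\|\bg\|}\sum_j\phi'(b_j)(\bD_j^\top\bx)^2\le\sqrt K\,sS\,e^{1+4\|\bg\|}.
\]
Therefore
\[
K^2\langle\nabla f^\bmu(\bW),\bD\rangle=\E\,\frac{\Lambda^2}{H(1-H)}+O_K(s\,\omega S^2).
\]
The first term is $\Theta_K(\omega S^2)$ by \eqref{eq:indep}, and it dominates when $s$ is small. For the excess risk, apply this conclusion at $\bW^*+\theta\bD$ and integrate $\frac{d}{d\theta}f^\bmu=\Theta_K(\theta\omega S^2)$ over $\theta\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basin}]
If $\|\bD\|_F\le\delta_K/(2R)$, then Lemma \ref{lem:one} applies to every component. Summing gives $\langle\nabla f,\bD\rangle\ge a\cE$ with $a=a(K)\in(0,1]$. It also gives $\cE\ge q\|\bD\|_F^2$, where $q>0$ depends on the mixture. For $\eta_0\le a/(8R^2)$, (P5) yields
\[
\|\bW_{t+1}-\bW^*\|_F^2\le\|\bW_t-\bW^*\|_F^2-(2a\eta_0-8R^2\eta_0^2)\,\cE(\bW_t)\le\|\bW_t-\bW^*\|_F^2-a\eta_0\,\cE(\bW_t).
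\]
So the iterates stay in the ball and converge linearly. Summing over $t$, and using that $\cE(\bW_t)$ is nonincreasing, gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minima}]
Let $a$ be a large constant depending on $K$, put $b=\log(aL)$, and choose $C$ so that $R\ge abL$. Take orthonormal $\bq_1,\dots,\bq_L$ orthogonal to the teacher. For $l\in[L]$ set
\[
\bmu_l=\tfrac R2\bq_l+b(\bw_1^*-\bw_2^*),\qquad\lambda_l=\tfrac1{2L}.
\]
For $\cS\subseteq[L]$, let $\mathcal C_\cS$ be the compact set of $\bW$ such that $\|\bD\|_F\le\epsilon$ and $(\bw_1-\bw_2)^\top\bmu_l$ is nonpositive for $l\in\cS$ and nonnegative for $l\notin\cS$. Here $\epsilon\le\min(\delta_K,\frac12)$ is a small constant depending on $K$.

\emph{The risk is high on the boundary of $\mathcal C_\cS$.} For $\bm z\in[-\infty,\infty]^K$ with $z_1=z_2$, consider
\[
F_{\bm z}(g_1,\dots,g_K)=\sum_{j=1}^K\phi(z_j+g_j)-1-\sum_{j=3}^K\phi(g_j).
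\]
If $F_{\bm z}$ is constant, then $z_j=0$ for $j\ge3$ and $z_1=z_2=\pm\infty$, so $F_{\bm z}=\pm1$. By compactness, the Gaussian $L^2$ norm of $F_{\bm z}$ has a positive lower bound depending only on $K$.

Suppose $(\bw_1-\bw_2)^\top\bmu_l=0$, and put $z_j=\bw_j^\top\bmu_l$ and $g_j=\bg^\top\bw_j^*$. On component $l$, the function $K(H-H^*)$ is within $O_K(\epsilon+e^{-b})$ of $F_{\bm z}$ in $L^2$. For small $\epsilon$ and large $a$, (P2) gives $\cE\ge c'/L$, with $c'>0$ independent of $a$. On the sphere $\|\bD\|_F=\epsilon$, Lemma \ref{lem:one} with $\bmu=\bm0$ gives the same bound after decreasing $c'$.

\emph{The risk is low at an interior point.} Let $\bm e=\frac{4b}R\sum_{l\in\cS}\bq_l$, so that $\|\bm e\|\le4/(a\sqrt L)$. Obtain $\bW^\cS$ from $\bW^*$ by subtracting $\bm e$ from the first column and adding it to the second. Its first two margins on component $l$ are $(-b,b)$ for $l\in\cS$ and $(b,-b)$ otherwise. So it is interior to $\mathcal C_\cS$ when $a$ is large.

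On a component $l\ge1$, the first two neurons sum to $1+O(e^{-b})$ in $L^4$, for both $\bW^\cS$ and $\bW^*$. The other neurons agree. Also $1/(H(1-H))$ has $L^2$ norm $O_K(1)$, because one margin is positive and one is negative. By (P2) on these components and Lemma \ref{lem:one} on component $0$,
\[
\cE(\bW^\cS)=O_K(e^{-2b}+\|\bm e\|^2)=O_K\big(1/(a^2L)\big),
\]
which is less than $c'/L$ for large $a$.

Each $\mathcal C_\cS$ therefore has a local minimum of $f$ in its interior. These interiors are disjoint, and since $\epsilon\le\frac12$, no nontrivial permutation maps a point of one into another. If $\cS\ne\emptyset$, then $\bW^*\notin\mathcal C_\cS$, so $\min_{\mathcal C_\cS}\cE>0$ by Lemma \ref{lem:one} on component $0$.

Finally, let $L=1$ and $\bW_0=\bW^{\{1\}}$, which is at distance $4\sqrt2\,b/R$ from $\bW^*$. Applying (P5) to all shorter steps shows that $f\le f(\bW_t)$ on the segment from $\bW_t$ to $\bW_{t+1}$. So the iterates never cross the boundary of $\mathcal C_{\{1\}}$.
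\end{proof}

\section{Proof of Proposition \ref{prop:trap}}
Put
\[
\beta_{ji}=r\bu_i^\top\bw_j,\quad \bv_j=\bP\bw_j,\quad \bV=\bP\bW,\quad \nu=\frac{\|\bV\|}{\sqrt m},\quad a_{lj}=\E_l[\psi\phi_j'],\quad a'_{lj}=\E_l[\psi\phi_j''].
\]
Call $\bW$ \emph{admissible} if, for all $i$ and $j$,
\[
-1\le\beta_{ji}\le2B,\qquad\|\bv_j\|\le3\sigma,\qquad\nu\le\kappa\lambda .
\]
Call it \emph{trapped} if in addition $|\beta_{ji}-B|\le h+1$ for all $i$ and $j$. We show that the iterates become trapped and stay trapped.

\subsection{Order of the constants}
The estimates below produce a constant $c_1\in(0,1]$ and a threshold $Q_0$ that depend only on $\sigma$, and a constant $C_1$ that depends only on $\sigma$ and $Q$. We set, in this order,
\begin{gather*}
Q=\max(Q_0,4/c_1^2),\qquad C_2=1+2Q^2C_1,\qquad h=\log(64C_2/c_1^3),\\
B=\max\big(15Q^2(h+1),\,e^{h+1}/c_1\big),\qquad \gamma=c_1e^{-B-1}/6 .
\end{gather*}
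All means then have norm at most $R$, and $p/\lambda$ is a positive constant. Constants in $O_*(\cdot)$ may depend on $\sigma,Q,B,\gamma$, but not on $\kappa\in(0,1]$ or $C\ge7B$. Put $\zeta=\kappa+1/C$. We choose $\kappa$ small and then $C$ large, so each of the finitely many terms $O_*(\zeta)$ below is as small as required.

For admissible $\bW$ we have $\|\bw_j-\bv_j\|\le7B/R$. Hence
\begin{equation}\label{eq:adm}
\|\bw_j\|\le4\sigma,\qquad \|\bW\|/\sqrt m\le\kappa\lambda+7B/R=O_*(\zeta\lambda).
\end{equation}
All student margins are $O_*(1)$. By (P3), each fixed moment of $1/H$, $1/(1-H)$ and $\psi$ is $O_*(1)$ on every component.

\subsection{Estimates on each component}
On components 1--5, every teacher margin has absolute value at least $\gamma\alpha r$. So $H^*$ is within $O_*(\zeta)$ in $L^2$ of $1$ on components 1--3, and of $2/3$ on components 4 and 5. Replacing $H^*$ by these values changes $a_{lj}$ and $a'_{lj}$ by $O_*(\zeta)$.

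\emph{Components $i=1,2,3$, for admissible $\bW$.} The replacement turns $\psi$ into $-1/H$. The margin $\bw_j^\top\bmu_i$ is within $6B\gamma\le1$ of $\beta_{ji}$, and in particular is at least $-2$. By (P3), $\E_iH^{-2}$ is bounded in terms of $\sigma$. Use (P1), with $1/H\ge1$ for the lower bound and Cauchy--Schwarz for the upper bounds. This gives
\begin{equation}\label{eq:anchor}
c_1e^{-\beta_{ji}}\le-a_{ij}\le e^{-\beta_{ji}}/c_1,\qquad |a'_{ij}|\le e^{-\beta_{ji}}/c_1 .
\end{equation}
The error $O_*(\zeta)$ is absorbed because $e^{-\beta_{ji}}\ge e^{-2B}$.

\emph{Components 4 and 5, for admissible $\bW$.} All margins are at most $2Q^2$ in absolute value. By (P3), $|a_{4j}|,|a_{5j}|\le C_1$, with $C_1$ independent of $B$.

\emph{Components 4 and 5, for trapped $\bW$.} Since $B\ge15Q^2(h+1)$, the margins on component 4 lie in $[0.2,0.3]$. Those on component 5 lie within $0.05$ of $\bar z=(2Q^2-1)/4$. Let
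\[
\bar H_l=\E_lH,\qquad \bar\psi_l=\frac{\bar H_l-2/3}{\bar H_l(1-\bar H_l)} .
\]
By (P4) and \eqref{eq:adm}, $H-\bar H_l$ has $L^2$ norm $O_*(\zeta)$. The second formula for $\psi$ in \eqref{eq:grad} and Cauchy--Schwarz give $\E_l|\psi-\bar\psi_l|=O_*(\zeta)$. Hence
\[
a_{lj}=\bar\psi_l\,\E_l\phi_j'+O_*(\zeta),\qquad a'_{lj}=\bar\psi_l\,\E_l\phi_j''+O_*(\zeta).
\]

On component 4 we have $\frac12\le\bar H_4\le\frac12+\frac{0.3}4$, so $-\frac23\le\bar\psi_4\le-\frac13$. The function $\phi''$ is odd and is negative on $(0,\infty)$. Thus $\E\phi''(z+sg)<0$ for $z>0$, $s\ge0$ and $g\sim\mathcal N(0,1)$. By compactness this holds uniformly for $z\in[0.2,0.3]$ and $s\le4\sigma$. By (P1), $\E_4\phi_j'$ is bounded below in terms of $\sigma$.

On component 5, (P1) shows that $1-\bar H_5$ and $\E_5\phi_j'$ both equal $e^{-\bar z}$ up to factors that depend only on $\sigma$. For $Q\ge Q_0(\sigma)$ we get $\bar H_5\ge\frac56$, so $\bar\psi_5(1-\bar H_5)\in[\frac15,\frac13]$. Altogether, with $c_1$ independent of $Q$,
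\begin{equation}\label{eq:probe}
c_1\le-a_{4j}\le1/c_1,\qquad a'_{4j}\ge c_1,\qquad c_1\le a_{5j}\le1/c_1,\qquad|a'_{5j}|\le1/c_1 .
\end{equation}

\emph{Component 0, for admissible $\bW$.} With $\Phi=\phi_j''/(H(1-H))$,
\[
a'_{0j}=\E_0\big[(H-\tfrac12)\Phi\big]-\E_0\big[(H^*-\tfrac12)\Phi\big].
\]
The first term is $O_*(\zeta\lambda)$ by (P4) and \eqref{eq:adm}. For the second, note that $\|\bP\nabla H^*\|\le\tau/4$. Also $(\bI-\bP)\nabla\Phi$ has $L^2$ norm $O_*(1/R)$, because $\|\bw_k-\bv_k\|\le7B/R$ for all $k$. Apply the Poincar\'e inequality conditionally. In $L^2$, the function $H^*$ is within $\tau/4$ of $\E_0[H^*\mid(\bI-\bP)\bg]$, and $\Phi$ is within $O_*(1/R)$ of $\E_0[\Phi\mid\bP\bg]$. These two conditional expectations are independent, and the first has mean $\frac12$. Therefore
\begin{equation}\label{eq:major}
a'_{0j}=O_*(\zeta\lambda+\tau+1/R)=O_*(\zeta\lambda).
\end{equation}

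\subsection{The update along $\bu_1,\bu_2,\bu_3$}
Let $\rho=\eta r^2p/(4B)$, which is at most $1/C$. For admissible $\bW$,
\[
\bu_i^\top\bG_j=\sum_l\lambda_la_{lj}\,\bu_i^\top\bmu_l+O_*(1).
\]
The last term collects the expectations $\E_l[\psi\phi_j'\bu_i^\top\bg]$, and it also absorbs the gradient error $\xi\le1$. Substituting Definition \ref{def:mix} gives
\begin{equation}\label{eq:beta}
\beta_{ji}^+=\beta_{ji}+\rho\big(e^B|a_{ij}|-F_{ji}\big),\qquad
F_{ji}=\epsilon_{ji}+\begin{cases}-Qa_{4j}-a_{5j},&i=1,\\ Qa_{4j}+Q^2a_{5j},&i=2,3,\end{cases}
\end{equation}
where $\epsilon_{ji}=\gamma e^B(a_{1j}+a_{2j}+a_{3j})+O_*(1/(\lambda R))$. By \eqref{eq:anchor} and the choice of $\gamma$, we have $|\epsilon_{ji}|\le\frac12+O_*(\zeta)\le1$.

For admissible $\bW$ it follows that $|F_{ji}|\le C_2$ and, when $C$ is large, that $|\beta_{ji}^+-\beta_{ji}|\le1$. For trapped $\bW$, \eqref{eq:probe} and $Qc_1-1/c_1\ge3$ give $F_{ji}\ge1$.

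\subsection{The update in the other directions}
Since $\bP\bmu_l=\bm0$ for all $l$, Stein's identity on each component gives
\[
\bP\bG_j=D_j\bv_j+\sum_kM_{kj}\bv_k-\E\Big[\frac{\phi_j'\,\bP\nabla H^*}{H(1-H)}\Big],
\]
where
\[
D_j=\sum_l\lambda_la'_{lj},\qquad M_{kj}=\frac1m\E\Big[\Big(\frac{H^*}{H^2}+\frac{1-H^*}{(1-H)^2}\Big)\phi_k'\phi_j'\Big].
\]
The matrix $\bM$ is positive semidefinite. With $\bm D=\operatorname{diag}(D_j)$, the update is
\begin{equation}\label{eq:V}
\bV^+=\bV(\bI-\eta\bm D-\eta\bM)+\eta\bm T ,
\end{equation}
where $\bm T$ contains the teacher term and the gradient error. For admissible $\bW$, the entries of $\bM$ are $O_*(1/m)$. So there is $A=O_*(1)$ such that
\begin{equation}\label{eq:A}
|D_j|\le A,\qquad\|\bM\|\le A,\qquad\Big\|\sum_kM_{kj}\bv_k\Big\|\le A\nu,\qquad\|\bm T_j\|\le A(\tau+\xi).
\end{equation}

Now let $\bW$ be trapped. By \eqref{eq:probe}, components 4 and 5 contribute at least $p(Qc_1-1/c_1)\ge3p$ to $D_j$. By \eqref{eq:anchor}, components 1--3 contribute at most $3pe^{h+1}/(4Bc_1)\le p$ in absolute value. By \eqref{eq:major}, component 0 contributes at most $p$ in absolute value. Hence $D_j\ge p$.

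For large $C$ we have $2A\eta\le1$, so $\bm0\preceq\bI-\eta\bm D-\eta\bM\preceq(1-\eta p)\bI$. Since $\|\bm T\|\le\sqrt m\max_j\|\bm T_j\|$, we obtain
\begin{equation}\label{eq:contract}
\nu^+\le(1-\eta p)\nu+\eta A(\tau+\xi),\qquad \|\bv_j^+\|\le(1-\eta p)\|\bv_j\|+\eta A(\nu+\tau+\xi).
\end{equation}

\subsection{A trapped iterate stays trapped}
If $\beta_{ji}\le B-h$, then $e^B|a_{ij}|\ge c_1e^h\ge C_2$, so $\beta_{ji}$ does not decrease in \eqref{eq:beta}. If $\beta_{ji}\ge B+h$, then $e^B|a_{ij}|\le e^{-h}/c_1\le1$, so it does not increase. Each step has length at most $1$. Hence the condition $|\beta_{ji}-B|\le h+1$ is preserved.

For small $\kappa$ and then large $C$, we have $A(\kappa\lambda+\tau+\xi)\le3\sigma p$ and $A(\tau+\xi)\le p\kappa\lambda$. Then \eqref{eq:contract} preserves the bounds $\|\bv_j\|\le3\sigma$ and $\nu\le\kappa\lambda$.

\subsection{The iterates become trapped}
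Let $Y_*=c_1/(2C_2)$ and $t_0=\lfloor c_1Y_*/(8\rho)\rfloor$. For large $C$, we have $t_0\ge c_1Y_*/(16\rho)$. Put $Y_{ji}=e^{\beta_{ji}-B}$. Initially $|\beta_{ji}|\le\frac12$, so $Y_{ji}\le e^{-h}\le Y_*/2$.

Suppose that $\bW$ is admissible and $Y_{ji}\le Y_*$. By \eqref{eq:anchor} and \eqref{eq:beta},
\[
Y_{ji}(\beta_{ji}^+-\beta_{ji})=\rho\big(e^{\beta_{ji}}|a_{ij}|-Y_{ji}F_{ji}\big)\in[\rho c_1/2,\ 2\rho/c_1].
\]
Since $z\le e^z-1\le2z$ on $[0,1]$, it follows that
\begin{equation}\label{eq:Y}
\rho c_1/2\le Y_{ji}^+-Y_{ji}\le4\rho/c_1 .
\end{equation}
In the same step, \eqref{eq:V} and \eqref{eq:A} show that $\|\bv_j\|$ grows by at most $O_*(\eta)$ and $\nu$ by at most $O_*(\eta\lambda)$. Moreover $\eta t_0=O_*(1/(\lambda R^2))=O_*(1/C)$, and initially $\|\bv_j\|\le\sigma$ and $\nu\le\lambda/C$.

By induction, when $C$ is large, every $\bW_t$ with $t\le t_0$ is admissible and has $Y_{ji}\le Y_*/2+4\rho t/c_1\le Y_*$. At time $t_0$, \eqref{eq:Y} gives $Y_{ji}\ge c_1^2Y_*/32=e^{-h}$. So all $\beta_{ji}$ lie in $[B-h,B]$, and $\bW_{t_0}$ is trapped.

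\subsection{End of the proof}
Every iterate is admissible, so \eqref{eq:adm} gives $\|\bw_{t,j}\|\le4\sigma$ and $\|\bW_t\|/\sqrt m\le2\lambda$. By (P4), $\E_0|H-\frac12|\le\lambda/2$. Convexity in $H$ gives $\ell\ge\log2-2|H-\frac12|$. Since $\ell\ge0$ on the other components,
\[
f(\bW_t)\ge(1-\lambda)(\log2-\lambda)\ge\log2-2\lambda .
\]
The inequalities \eqref{eq:contract} hold for all $t\ge t_0$. The first gives $\limsup\nu\le A(\tau+\xi)/p$. The second then gives $\limsup\|\bv_j\|=O_*((\tau+\xi)/\lambda^2)$. Adding $\|\bw_j-\bv_j\|\le7B/R$ completes the proof. \qed

\section{Proofs of Theorems \ref{thm:erase} and \ref{thm:threshold} and Corollary \ref{cor:n}}
Let $C_0$ denote the constant $C$ of Proposition \ref{prop:trap}. In proving Theorems \ref{thm:erase} and \ref{thm:threshold}(b), we allow gradient errors of size $\xi=\lambda^2/R$. This will give the corollary.

\begin{proof}[Proof of Theorem \ref{thm:erase}]
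Use the proposition with $\sigma=2$, and take $C\ge9C_0^2$. Choose orthonormal $\bq_1,\bq_2,\bq_3$ orthogonal to the teacher, and put
\[
\alpha=C_0/R,\qquad\bu_i=\alpha\sum_{k\in\mathcal J_i}\bw_k^*+\sqrt{1-\alpha^2K/3}\;\bq_i,\qquad\overline\bW=\bP\bW^* .
\]
Then $\|\overline\bw_j-\bw_j^*\|=\alpha$. Each of $\tau$, $\xi$ and $1/R$ is at most $K^{-1/2}\le\varepsilon\lambda^2/(3C_0)$. Every allowed $\bW_0$ satisfies $\|\bw_{0,j}\|\le2$, $|\bu_i^\top\bw_{0,j}|\le1/R$ and $\|\bW_0\|/\sqrt K\le2K^{-1/2}$. So all hypotheses of the proposition hold, and its final bound is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
A $d\times k$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt k+s$ with probability at least $1-e^{-s^2/2}$, and a standard Gaussian vector has norm at most $\sqrt d+s$ with the same probability \cite{DS01}. Take $s=\sqrt d$. With probability at least $1-2me^{-d/2}$,
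\begin{equation}\label{eq:init}
\max_j\|\bw_{0,j}\|\le2\sigma,\qquad\|\bW_0\|/\sqrt m\le3\sigma/\sqrt{\min(m,d)} .
\end{equation}

\emph{Part (b).} Take $\bu_i=\bw_i^*$, so that $\alpha=1$ and $\tau=0$. The bounds $|\bu_i^\top\bw_{0,j}|\le1/R$ all hold except with probability at most $6me^{-d/(2\sigma^2R^2)}$. Apply the proposition with $2\sigma$ in place of $\sigma$, and take $C\ge9\sigma^2C_0^2$.

\emph{Part (a).} Let $c$ be small and $C\ge9\sigma^2/c^2$, so that \eqref{eq:init} gives $\|\bW_0\|\le c\sqrt m$. Implied constants here depend only on $\sigma$.

On component 0, use $\ell\le\log2+|H-\frac12|/(H(1-H))$ with (P3) and (P4). On the other components, use Jensen's bound $\ell\le\log2+\frac1m\sum_j|\bw_j^\top\bx|$ with $\lambda R\le c$. Together these give $f(\bW_0)\le\log2+O(c)$.

Let $T=\lceil1/\eta\rceil$, so that $1\le\eta T\le2$. Since $f(\bW_t)$ is nonincreasing, it suffices to rule out $f(\bW_T)>\log2-c$. In that case (P5) gives
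\[
\eta\sum_{t<T}\frac1m\sum_j\|\bG_j(\bW_t)\|^2=O(c).
\]
By averaging and Cauchy--Schwarz, some iterate $\bW=\bW_t$ with $t<T$ satisfies
\begin{equation}\label{eq:small}
\Big\|\frac1m\sum_j\bG_j\Big\|=O(\sqrt c),\qquad\frac1m\sum_j\|\bw_j-\bw_{0,j}\|=O(\sqrt c).
\end{equation}
Let $q=\frac1m\sum_j\phi_j'$, and let $q_0$ be the value of $\E_0q$ at $\bW_0$. By (P1), $q_0$ has a positive lower bound depending only on $\sigma$. By (P4) at $\bW_0$ and the second bound in \eqref{eq:small}, both $H-\frac12$ and $q-q_0$ are $O(\sqrt c)$ in $L^2$ on component 0.

Put $\theta=q/(H(1-H))$, which lies in $[0,1]$ by (P1). Since $\theta-4q=4\theta(H-\frac12)^2$, the function $\theta-4q_0$ is also $O(\sqrt c)$ in $L^2$ on component 0. Now $\frac1m\sum_j\bG_j=\E[(H-H^*)\theta\bx]$. Components $l\ge1$ contribute at most $\lambda(R+1)\le2c$ to its inner product with $\bw_1^*$. Hence, with $g\sim\mathcal N(0,1)$,
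\[
\Big\langle\bw_1^*,\frac1m\sum_j\bG_j\Big\rangle=-4q_0\,\E_0\big[(H^*-\tfrac12)\,\bx^\top\bw_1^*\big]+O(\sqrt c)=-\frac{4q_0}3\,\E\phi'(g)+O(\sqrt c).
\]
For small $c$ this contradicts the first bound in \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:n}]
Let $\sigma$ be the parameter with which Proposition \ref{prop:trap} was applied. We claim that, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:unif}
\max_j\|m\nabla_{\bw_j}f_n-\bG_j\|\le\xi\qquad\text{for all }\bW\text{ with }\max_k\|\bw_k\|\le4\sigma .
\end{equation}
The proposition keeps $\bW_t$ in this set as long as the earlier errors are at most $\xi$. So \eqref{eq:unif} implies the corollary by induction on $t$.

We have $m\nabla_{\bw_j}\ell=\omega_j\bx$, where $\omega_j=-\phi_j'/H$ if $y=1$ and $\omega_j=\phi_j'/(1-H)$ if $y=0$. By (P1), $|\omega_j|\le m$, and moving every column by at most $\delta$ changes $\log|\omega_j|$ by at most $2\delta\|\bx\|$. It therefore changes $\omega_j\bx$ by at most $2m\delta\|\bx\|^2$.

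Both the mean and the sample mean of $\|\bx\|^2$ are $O(d+R^2)$, the latter except with probability $e^{-d}/2$. So it suffices to prove the bound $\xi/2$ on a $\delta$-net, where $\delta$ is a small multiple of $\xi/(m(d+R^2))$. Such a net exists with at most $(12\sigma/\delta)^{dm}$ points.

For a fixed $\bW$ and a unit vector $\bm e$, the variable $\omega_j\bm e^\top\bx$ is sub-Gaussian with parameter $O(mR)$. Its sample mean deviates from its mean by more than $\xi/4$ with probability at most $2\exp(-\Omega(n\xi^2/(m^2R^2)))$. Take a union bound over $j$, the $\delta$-net, and a $\frac12$-net of the sphere with at most $5^d$ points. This proves \eqref{eq:unif} once $n$ exceeds a constant multiple of $m^3R^2\xi^{-2}d\log(mdR/\xi)$. Substituting $\xi=\lambda^2/R$ and using $\lambda\ge1/R$ gives the stated sample size.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZSJBD17} K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon, ``Recovery guarantees for one-hidden-layer neural networks,'' in \emph{Proc. ICML}, 2017.
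\bibitem{FCL20} H. Fu, Y. Chi, and Y. Liang, ``Guaranteed recovery of one-hidden-layer neural networks via cross entropy,'' \emph{IEEE Trans. Signal Process.}, 2020. arXiv:1802.06463.
\bibitem{LZW22} H. Li, S. Zhang, and M. Wang, ``Learning and generalization of one-hidden-layer neural networks, going beyond standard Gaussian data,'' in \emph{Proc. CISS}, 2022. arXiv:2207.03615.
\bibitem{LZZ24} H. Li, S. Zhang, Y. Zhang, M. Wang, S. Liu, and P.-Y. Chen, ``How does promoting the minority fraction affect generalization? A theoretical study of the one-hidden-layer neural network on group imbalance,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2024. arXiv:2403.07310.
\bibitem{AHW95} P. Auer, M. Herbster, and M. K. Warmuth, ``Exponentially many local minima for single neurons,'' in \emph{Proc. NIPS}, 1995.
\bibitem{FA00} K. Fukumizu and S. Amari, ``Local minima and plateaus in hierarchical structures of multilayer perceptrons,'' \emph{Neural Networks}, 2000.
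\bibitem{DLS19} T. Ding, D. Li, and R. Sun, ``Sub-optimal local minima exist for neural networks with almost all non-linear activations,'' arXiv:1911.01413, 2019.
\bibitem{SS18} I. Safran and O. Shamir, ``Spurious local minima are common in two-layer ReLU neural networks,'' in \emph{Proc. ICML}, 2018.
\bibitem{ZBGL26} J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho, ``Removing spurious minima for planar features by skip connections,'' arXiv:2610.01728, 2026.
\bibitem{HS22} D. Holzm\"uller and I. Steinwart, ``Training two-layer ReLU networks with gradient descent is inconsistent,'' \emph{J. Mach. Learn. Res.}, 2022. arXiv:2002.04861.
\bibitem{MMN18} S. Mei, A. Montanari, and P.-M. Nguyen, ``A mean field view of the landscape of two-layer neural networks,'' \emph{Proc. Natl. Acad. Sci.}, 2018.
\bibitem{CB18} L. Chizat and F. Bach, ``On the global convergence of gradient descent for over-parameterized models using optimal transport,'' in \emph{Proc. NeurIPS}, 2018.
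\bibitem{MPGME23} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu, ``Neural networks efficiently learn low-dimensional representations with SGD,'' in \emph{Proc. ICLR}, 2023. arXiv:2209.14863.
\bibitem{LS10} P. M. Long and R. A. Servedio, ``Random classification noise defeats all convex potential boosters,'' \emph{Machine Learning}, 2010.
\bibitem{B10} F. Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Stat.}, 2010.
\bibitem{DS01} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\end{thebibliography}

\end{document}
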